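\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{tabularx}
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\As}{\mathbf{A}_{sym}}
\newcommand{\Ms}{\mathbf{M}_{sym}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\begin{document}
\title{Adjacency and Modularity Graph Partitioning from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of two results of Jiang and Meyer: the expansion of the leading eigenvector of the modularity matrix in the eigenvectors of the adjacency matrix, and the equivalence of normalized adjacency clustering and normalized modularity clustering. Both follow by substitution into one scalar identity. The eigenvalues are then placed in order with one test vector in the first case and one vertex in the second. The proof uses no interlacing theorem, resolvent, Laplacian or Perron--Frobenius theory, and the equivalence is obtained without the original simplicity assumptions.
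\end{abstract}

\section{Introduction}\label{intro}
Graph partitioning asks for a division of the vertices of a graph into groups that are well connected internally and loosely connected to each other. Spectral methods read such a division from the signs of an eigenvector. Fiedler \cite{fiedler} introduces this idea for the graph Laplacian, and Shi and Malik \cite{shi} segment images with a normalized form of it. Newman and Girvan \cite{ng} propose modularity as a measure of the quality of a division, and Newman \cite{newman06} divides a graph with the leading eigenvector of the modularity matrix. Bolla \cite{bolla} studies the normalized modularity matrix.

Jiang and Meyer \cite{jm} compare modularity matrices with adjacency matrices, and their main result has two parts. The first expands the leading modularity eigenvector in adjacency eigenvectors. They derive it from the interlacing theorem and the eigenvector formula of Bunch, Nielsen and Sorensen \cite{bns}. Nadakuditi and Newman \cite{nn} treat the same rank-one relation through a resolvent.

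The second part says that the two normalized matrices give the same clusters. This is an instance of classical Hotelling deflation, and the correspondence of eigenvectors also appears in \cite{bolla,bbccf}. The shortest arguments we know are much shorter than the one in \cite{jm}. Newman \cite[Sect.~II]{newman13} sums the rows of the eigenvalue equation and applies the Perron--Frobenius theorem. Fasino and Tudisco \cite[Prop.~3.3]{ft16} apply the same theorem and remove one term from a spectral decomposition.

The contribution of this paper is a single proof of both parts that needs fewer tools than these arguments. The statements are known, and so are the elementary devices we use. The identity in Lemma~\ref{identity} occurs, for leading eigenpairs, in the proof of \cite[Lemma~3.2]{ft15}, where it separates two eigenvalues. The test vector in Section~\ref{unnormalized} is the two-dimensional case of the usual Courant--Fischer argument. In Section~\ref{normalized}, the orthogonality relation is the one used in \cite{newman13,ft16}, and the choice of vertex is the discrete maximum principle. Each step is proved where it is used.

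Section~\ref{prelim} fixes the notation and proves the identity. Section~\ref{unnormalized} proves the expansion, and Section~\ref{normalized} proves the equivalence. Section~\ref{comparison} compares the proof with earlier ones, and Section~\ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}
Let $G$ be a connected simple graph with $n\ge2$ vertices, $m$ edges and adjacency matrix $\bA=(a_{ij})$. Write $\ve$ for the all-ones vector, $\vd=\bA\ve$ for the vector of degrees, and $\bD=\operatorname{diag}(d_1,\dots,d_n)$. The modularity matrix and the two normalized matrices are
\begin{equation}
\bM=\bA-\frac{\vd\vd^T}{2m},\qquad
\As=\bD^{-\frac12}\bA\bD^{-\frac12},\qquad
\Ms=\bD^{-\frac12}\bM\bD^{-\frac12}.
\end{equation}
Put $\vw=\bD^{\frac12}\ve/\sqrt{2m}$. Since $\bA\ve=\bD\ve=\vd$ and $\ve^T\vd=2m$, we have
\begin{equation}\label{w}
\vw^T\vw=1,\qquad \Ms=\As-\vw\vw^T,\qquad \As\vw=\vw,\qquad \Ms\vw=\mathbf{0}.
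\end{equation}

Eigenvalues are listed in nonincreasing order with multiplicity. The only background fact we assume is that a real symmetric matrix $\bT$ has an orthonormal eigenbasis. In particular, $\vz^T\bT\vz$ is at most the largest eigenvalue of $\bT$ for every unit vector $\vz$.

\begin{lemma}\label{identity}
Let $\bS$ be real symmetric and let $\bT=\bS-\vv\vv^T$. If $(\sigma,\vu)$ is an eigenpair of $\bS$ and $(\tau,\vx)$ is an eigenpair of $\bT$, then
\begin{equation}\label{key}
(\sigma-\tau)\,\vu^T\vx=(\vu^T\vv)(\vv^T\vx).
\end{equation}
\end{lemma}
\begin{proof}
Both sides equal $\vu^T(\bS-\bT)\vx$. \qed
\end{proof}

\section{Leading Eigenvector of the Modularity Matrix}\label{unnormalized}
Let $\sigma_1\ge\cdots\ge\sigma_n$ be the eigenvalues of $\bA$, and let the columns $\vu_1,\dots,\vu_n$ of $\bU$ be corresponding orthonormal eigenvectors. Let $\beta_1$ be the largest eigenvalue of $\bM$. The following is the expansion theorem of \cite[Sect.~3]{jm}. Its coefficients can be read directly from Eq.~\ref{key}.

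\begin{theorem}\label{expansion}
Assume $\beta_1\notin\{\sigma_1,\sigma_2\}$, and put $\Delta=|\beta_1-\sigma_2|$. Then the eigenspace of $\bM$ for $\beta_1$ is spanned by
\begin{equation}
\vm_1=\sum_{i=1}^n\gamma_i\vu_i,\qquad
\gamma_i=\frac{1}{\|\bU^T\vd\|_2}\cdot\frac{\vu_i^T\vd}{\sigma_i-(\sigma_2+\Delta)}.
\end{equation}
\end{theorem}
\begin{proof}
The plane spanned by $\vu_1$ and $\vu_2$ contains a unit vector $\vz\perp\vd$, and
$$\sigma_2\le\vz^T\bA\vz=\vz^T\bM\vz\le\beta_1.$$
Hence $\beta_1=\sigma_2+\Delta$, and by the assumption no $\sigma_i$ equals $\beta_1$. For any eigenvector $\vx$ of $\bM$ for $\beta_1$, Eq.~\ref{key} with $\vv=\vd/\sqrt{2m}$ now gives
$$\vu_i^T\vx=\frac{\vd^T\vx}{2m}\cdot\frac{\vu_i^T\vd}{\sigma_i-\beta_1}\qquad(1\le i\le n).$$
So $\vx$ is a multiple of $\vm_1$, and the multiplier is nonzero because $\vx\ne\mathbf{0}$. \qed
\end{proof}

The approximation theorem of \cite[Sect.~3]{jm} is the case of the next statement in which $J$ indexes the $p$ largest of the numbers $|\gamma_i|$.

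\begin{corollary}
In the setting of Theorem~\ref{expansion}, let $J\subseteq\{1,\dots,n\}$. Then $\sum_{i\in J}\gamma_i\vu_i$ approximates $\vm_1$ with relative error $\big(\sum_{i\notin J}\gamma_i^2\big)^{1/2}/\|\vm_1\|_2$.
\end{corollary}
\begin{proof}
The difference is $\sum_{i\notin J}\gamma_i\vu_i$, and the $\vu_i$ are orthonormal. \qed
\end{proof}

\section{Equivalence of the Normalized Clustering Methods}\label{normalized}
We now take $\bS=\As$, $\bT=\Ms$ and $\vv=\vw$. By Eq.~\ref{w}, $\vw$ is an eigenvector of both matrices, so it can play the role of either $\vx$ or $\vu$ in Eq.~\ref{key}. The two choices give the two directions of the next theorem.

\begin{theorem}\label{pairs}
\emph{(a)} Every eigenpair $(\lambda,\vu)$ of $\As$ with $\lambda\ne1$ is an eigenpair of $\Ms$.
\emph{(b)} Every eigenpair $(\lambda,\vu)$ of $\Ms$ with $\lambda\ne0$ is an eigenpair of $\As$.
In particular, the two matrices have the same eigenpairs with $\lambda\notin\{0,1\}$.
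\end{theorem}
\begin{proof}
Eq.~\ref{key} reads $\lambda\,\vu^T\vw=\vu^T\vw$ in case (a), and $(1-\lambda)\,\vw^T\vu=\vw^T\vu$ in case (b). In both cases $\vw^T\vu=0$, so $\Ms\vu=\As\vu$. \qed
\end{proof}

It remains to match the particular eigenvalues used for clustering. Let $\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of $\As$, and let $\mu$ be the largest eigenvalue of $\Ms$.

\begin{theorem}\label{clusters}
If $\mu\ne0$, then $\mu=\lambda_2$, and the eigenvectors of $\Ms$ for $\mu$ are exactly the eigenvectors of $\As$ for $\lambda_2$. Hence the two methods give the same partitions by sign.
\end{theorem}
\begin{proof}
Let $(\lambda,\vu)$ be an eigenpair of $\As$ with $\vu$ not a multiple of $\vw$. Then $\vy=\bD^{-\frac12}\vu$ is not constant, and we may choose its sign so that its maximum is positive. As $G$ is connected, some vertex $i$ attaining the maximum has a neighbor that does not. Therefore
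$$\lambda y_i=\frac1{d_i}\sum_{j=1}^n a_{ij}y_j<y_i,$$
and $\lambda<1$. Thus $\lambda_1=1$, its eigenspace is spanned by $\vw$, and $\lambda_2<1$.

Theorem~\ref{pairs}(a) now gives $\lambda_2\le\mu$. An eigenvector of $\Ms$ for $\mu$ is not a multiple of $\vw$, since $\Ms\vw=\mathbf{0}$, so Theorem~\ref{pairs}(b) gives $\mu\le\lambda_2$. The common value is neither $0$ nor $1$, so the eigenspaces agree by Theorem~\ref{pairs}. \qed
\end{proof}

Theorems~\ref{pairs} and~\ref{clusters} contain the two theorems of \cite[Sect.~4]{jm}, which assume in addition that $0$ is a simple eigenvalue of $\Ms$ and that $1$ is a simple eigenvalue of $\As$.

\section{Comparison and Examples}\label{comparison}
\subsection{Earlier Proofs}
Table~\ref{tools} lists what each argument uses. The second row is the shortest route to the expansion that we can assemble from the literature: solve the eigenvalue equation with a resolvent as in \cite{nn}, and obtain $\sigma_2\le\beta_1$ from interlacing or the minimax theorem as in \cite[Sect.~3]{ft15}.

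\begin{table}[ht]
\centering
\caption{Tools used in proofs of the two results}\label{tools}
\begin{tabularx}{\textwidth}{|l|l|>{\raggedright\arraybackslash}X|}
\hline
Result & Proof & Tools\\
\hline
Expansion & \cite{jm} & Reduction to diagonal plus rank one, interlacing theorem, eigenvector formula of \cite{bns}\\
 & From \cite{nn,ft15} & Resolvent, interlacing or minimax theorem\\
 & This paper & Eq.~\ref{key}, one test vector\\
\hline
Equivalence & \cite{jm} & Normalized Laplacian and its semidefiniteness, Sylvester's law of inertia\\
 & \cite{newman13} & Generalized eigenproblem, Perron--Frobenius theorem\\
 & \cite{ft16} & Spectral decompositions of both matrices, Perron--Frobenius theorem\\
 & This paper & Eq.~\ref{key}, one vertex\\
\hline
\end{tabularx}
\end{table}

Compared with \cite{jm}, the saving is in both length and prerequisites. The other arguments are already brief once their general theorems are quoted, and they do not need the simplicity assumptions either. Compared with them, the saving is in prerequisites: the proof above has about the same length with no such theorem left to prove, and one computation serves both results.

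\subsection{Paths, Complete Graphs and Weighted Graphs}
For the path on five vertices, $\As$ has eigenvalues $0,\pm1/\sqrt2,\pm1$, so $\Ms$ has eigenvalues $0,0,\pm1/\sqrt2,-1$. The double zero puts this graph outside the assumptions of \cite[Sect.~4]{jm}, while Theorem~\ref{clusters} applies with $\mu=\lambda_2=1/\sqrt2$. For the complete graph, $\mu=0$ and $\lambda_2=-1/(n-1)$, so the assumption $\mu\ne0$ cannot be dropped.

All the proofs hold unchanged for a symmetric nonnegative similarity matrix $\bA$ whose graph is connected, with $2m$ defined as $\ve^T\bA\ve$.

\section{Conclusion}\label{conclusion}
Both relations of Jiang and Meyer come from evaluating $\vu^T(\bS-\bT)\vx$ in two ways. Without normalization, this gives the coordinates of the leading modularity eigenvector in an adjacency eigenbasis. With normalization, it shows that the rank-one term vanishes on the relevant eigenvectors, so the two clustering methods agree whenever the largest normalized modularity eigenvalue is nonzero.

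\end{document}
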